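\documentclass[final,5p,times,twocolumn,authoryear]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Leb}{\mathcal{H}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}


\begin{document}

\begin{frontmatter}

\title{A short proof of the approximation theorem for measure-preserving neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhu, Jin and Tang proved that additive coupling networks, such as NICE and RevNets, approximate in the $L^p$-norm every bounded, injective, measure-preserving map on a compact subset of $\R^D$, $D\geq 2$. This paper gives a short and self-contained proof of their theorem. The target is replaced by a permutation of small cubes, and the whole permutation is carried out by four shears. No differential equation is involved. The proof shows in addition that four coupling modules always suffice, and a separate argument shows that three do not.
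\end{abstract}

\begin{keyword}
measure-preserving \sep neural networks \sep additive coupling \sep approximation theory
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
Many neural networks are designed to be invertible, so that densities can be evaluated exactly, as in NICE \citep{dinh2015}, or so that activations need not be stored, as in RevNets \citep{gomez2017}. The classical universal approximation theorem \citep{cybenko1989} does not cover such constrained architectures, and they need a theory of their own. For networks with affine coupling layers, \cite{teshima2020} prove universality for a general class of diffeomorphisms, and \cite{koehler2021} show that three layers suffice to approximate probability distributions.

The layers of NICE and RevNets are additive and cannot change volumes. \cite{zhu2021} show that these networks nevertheless approximate every bounded, injective, measure-preserving map in the $L^p$-norm. Their proof goes through dynamical systems. The target is approximated by a divergence-free flow using a theorem of \cite{brenier2003}. The vector field is split into Hamiltonian fields following \cite{feng1995}, these are reduced to separable ones by a lemma of \cite{turaev2002}, and the resulting flows are discretized by numerical integrators.

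This paper gives a direct proof that needs none of these tools. The networks in question are compositions of the modules
\begin{equation}\label{eq:modules}
\begin{aligned}
A_f(x,y)&=(x+f(y),\ y),\\
B_g(x,y)&=(x,\ y+g(x)).
\end{aligned}
\end{equation}
The idea is to view the domain as an array of small cubes. One module slides the rows so far apart that every cube is alone in its column, and from then on the cubes can be steered independently. In this way four modules perform any permutation of the cubes. It remains to approximate the target by a permutation, which is a classical counting step, and to replace step functions by networks. The only analysis required is inner regularity of Lebesgue measure, mollification and dominated convergence.

Section \ref{sec:prelim} fixes the notation and Section \ref{sec:main} states the results. Section \ref{sec:disc} gives an example and credits the earlier ideas behind the argument. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:summary} concludes.

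\section{Preliminaries}\label{sec:prelim}
\subsection{Notations and definitions}
The following conventions are in force throughout.
\begin{itemize}
\item Integers $D\geq s\geq 2$ are fixed. A point of $\R^D$ is written $z=(x,y)$ with $x\in\R^{s-1}$ and $y\in\R^{D-s+1}$.

\item The symbol $|\cdot|$ is the maximum norm, and all distances and balls refer to it. Lebesgue measure is denoted by $\Leb$.

\item For $1\leq p<\infty$ and $F:U\to\R^D$, we put
\begin{equation*}
\norm{F}_{L^p(U)}=\Big(\int_U|F(z)|^p\,dz\Big)^{1/p}.
\end{equation*}
This is equivalent to the sum of the $L^p$-norms of the components. The closure of a set $\Omega$ of maps in this norm is $\overline{\Omega}_{L^p(U)}$.

\item For $h>0$, an \emph{$h$-cell} of $\R^d$ is a cube $c+[0,h)^d$ with \emph{corner} $c\in h\Z^d$. The $h$-cells partition $\R^d$.
\end{itemize}

\begin{definition}
A Borel map $\psi$ from a Borel set $U\subset\R^D$ to $\R^D$ is measure-preserving if its image is Borel and $\Leb[\psi^{-1}(E)]=\Leb[E]$ for every Borel set $E\subset\psi(U)$.
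\end{definition}
This is the definition of \cite{zhu2021}. Applying it to $E\cap\psi(U)$ gives the only consequence we need:
\begin{equation}\label{eq:sub}
\Leb[\psi^{-1}(E)]\leq\Leb[E]\quad\text{for every Borel set }E\subset\R^D.
\end{equation}

\begin{definition}
Let $Q\subset\R^D$ be a finite union of $h$-cells. An $h$-permutation of $Q$ is a bijection $\pi:Q\to Q$ that translates each $h$-cell of $Q$ onto an $h$-cell of $Q$.
\end{definition}

\subsection{Measure-preserving neural networks}
For $d\in\{s-1,\,D-s+1\}$, let $\mathcal{NN}^d$ be a set of functions from $\R^d$ to $\R^{D-d}$, called a control family. In the notation of (\ref{eq:modules}), the available modules are
\begin{equation*}
\begin{aligned}
\mathcal{M}_{up}&=\{A_f\mid f\in\mathcal{NN}^{D-s+1}\},\\
\mathcal{M}_{low}&=\{B_g\mid g\in\mathcal{NN}^{s-1}\}.
\end{aligned}
\end{equation*}
Let $\Psi_N$ be the set of compositions of at least one and at most $N$ elements of $\mathcal{M}_{up}\cup\mathcal{M}_{low}$. The measure-preserving neural networks are the elements of $\Psi=\bigcup_{N\geq1}\Psi_N$. A RevNet block is a composition $B_g\circ A_f$ of two modules.

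\section{Main results}\label{sec:main}
We impose two conditions on the control families.
\begin{assumption}\label{ass:control}
For $d\in\{s-1,\,D-s+1\}$:
\begin{enumerate}
\item Every member of $\mathcal{NN}^d$ is continuous.
\item On each compact subset of $\R^d$, every smooth function $\R^d\to\R^{D-d}$ is a uniform limit of members of $\mathcal{NN}^d$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Let $D\geq s\geq2$ and $1\leq p<\infty$, and let Assumption \ref{ass:control} hold. For every compact $U\subset\R^D$ and every bounded measure-preserving map $\psi:U\to\R^D$,
\begin{equation*}
\psi\in\overline{(\Psi_4)}_{L^p(U)}\subset\overline{\Psi}_{L^p(U)}.
\end{equation*}
\end{theorem}

This contains Theorem 1 of \cite{zhu2021}, which also requires $\psi$ to be injective and the control functions to be Lipschitz on compact sets, and which does not bound the number of modules. The four modules in our proof alternate between the two types and form two RevNet blocks.

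The next statement, which is not needed for Theorem \ref{thm:main}, says that the construction cannot be shortened.
\begin{proposition}\label{pro:three}
Let $D\geq s\geq2$ and $1\leq p<\infty$, and let Assumption \ref{ass:control} hold. There is a measure-preserving bijection of $U=[0,5]^D$ that does not belong to $\overline{(\Psi_3)}_{L^p(U)}$.
\end{proposition}

\section{Discussions}\label{sec:disc}
\subsection{Permuting cells with four modules}
Table \ref{tab:example} shows the mechanism for the four unit cells of $[0,2)^2$, when the two lower cells are to be exchanged. The first module gives every cell a column of its own, and the second gives every cell a row of its own. The third brings each cell to its final column. The rows are chosen so that the fourth module only has to slide each column into place as a whole.

\begin{table}[htbp]
\centering
\begin{tabular}{ccccc}
\toprule
start & $A_{f_1}$ & $B_{f_2}$ & $A_{f_3}$ & $B_{f_4}$\\
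\midrule
$(0,0)$ & $(0,0)$ & $(0,2)$ & $(1,2)$ & $(1,0)$\\
$(1,0)$ & $(1,0)$ & $(1,0)$ & $(0,0)$ & $(0,0)$\\
$(0,1)$ & $(2,1)$ & $(2,1)$ & $(0,1)$ & $(0,1)$\\
$(1,1)$ & $(3,1)$ & $(3,3)$ & $(1,3)$ & $(1,1)$\\
\bottomrule
\end{tabular}
\caption{The corner of each cell after each module.}
\label{tab:example}
\end{table}

\subsection{Origins and scope of the argument}
Approximating measure-preserving maps by permutations of cubes is an old idea, going back to \cite{halmos1944} and \cite{lax1971}. Lemma \ref{lem:perm} is a version of it, which we prove in full but do not claim as new. The same idea underlies the theorem of \cite{brenier2003}. The closest recent work is that of \cite{geshkovski2026} on neural ODEs, where the permutation is realized with shear flows. In these last two papers the permutation is broken into swaps, and a divergence-free flow is built for each swap. Here all cubes move at once, so there is no swap to construct and the number of steps does not depend on the grid.

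Bounded products of shears have also been studied before, for maps with no regularity. \cite{abert2002} write every permutation of the plane as a product of $209$ maps of the form (\ref{eq:modules}) with arbitrary $f$ and $g$, and \cite{komjath2002} proves a related five-step result for subsets of the square of an infinite abelian group. Lemma \ref{lem:four} is a finite and much easier relative of these results. For the analogous problem in which rows and columns may be permuted arbitrarily, see \cite{salo2019} and the references there. The device of recording one block of coordinates inside the other appears in \cite{koehler2021}, where it relies on scalings that are not available here. What this paper adds is the resulting proof of the approximation theorem, together with the exact depth.

The longer route of \cite{zhu2021} yields a by-product that ours does not, namely uniform approximation of smooth divergence-free flow maps. Also, our control functions become large and steep as the grid is refined, so the bound on the depth is not a bound on the number of parameters.

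\section{Proofs}\label{sec:proofs}
In this section $U\subset\R^D$ is compact, $1\leq p<\infty$, and Assumption \ref{ass:control} holds.

\subsection{Properties of step modules}
An \emph{$h$-step function} is a bounded function $f:\R^d\to h\Z^{D-d}$ that is constant on every $h$-cell. The corresponding map $A_f$ or $B_f$ is called an \emph{$h$-step module}. It translates each $h$-cell of $\R^D$ onto an $h$-cell. In particular, it maps the set $G_h$ of all interior points of $h$-cells into itself. The complement of $G_h$ has measure zero.

\begin{lemma}\label{lem:step}
If $S_1,\dots,S_N$ are $h$-step modules, then
\begin{equation*}
S_N\circ\cdots\circ S_1\in\overline{(\Psi_N)}_{L^p(U)}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $f_k$ be the step function of $S_k$, and let $M$ bound all the $|f_k|$. Convolve $f_k$ with a smooth probability density supported in the ball of radius $1/n$ about the origin. The result is smooth and bounded by $M$. By Assumption \ref{ass:control}, some control function is within $1/n$ of it on the closed ball of radius $n$ about the origin. Let $m_{k,n}$ be the module of the same type as $S_k$ with this control function. Then
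\begin{enumerate}[(i)]
\item $|m_{k,n}(z)-z|\leq M+1$ whenever $|z|\leq n$;
\item if $z_n\to z\in G_h$, then $m_{k,n}(z_n)\to S_k(z)\in G_h$.
\end{enumerate}
To see (ii), note that for large $n$ we have $|z_n|\leq n$, and the ball of radius $1/n$ about $z_n$ lies in the cell of $z$. Hence $|m_{k,n}(z_n)-S_k(z)|\leq|z_n-z|+1/n$.

Put $\phi_n=m_{N,n}\circ\cdots\circ m_{1,n}\in\Psi_N$. Applying (ii) $N$ times gives $\phi_n\to S_N\circ\cdots\circ S_1$ at every point of $G_h$. Choose $R$ with $|z|+N(M+1)\leq R$ on $U$. By (i), $|\phi_n|\leq R$ on $U$ for all $n\geq R$. The lemma follows by dominated convergence.
\end{proof}

\subsection{Representation of cell permutations}
The next lemma is the central step.

\begin{lemma}\label{lem:four}
Every $h$-permutation $\pi$ of a finite union $Q$ of $h$-cells agrees on $Q$ with a composition of four $h$-step modules.
\end{lemma}
\begin{proof}
List the corners of the cells of $Q$ as $(x_i,y_i)$, and put $(x_i',y_i')=\pi(x_i,y_i)$. Neither list has repetitions. Fix $L\in h\Z$ larger than the diameter of $Q$. Number the distinct values among the $y_i$, and let $f_1$ send the $j$-th value to $(jL,0,\dots,0)\in\R^{s-1}$. Then the points
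\begin{equation*}
u_i=x_i+f_1(y_i)
\end{equation*}
are pairwise distinct. Indeed, for $i\neq k$, either $y_i=y_k$ and $x_i\neq x_k$, or $|f_1(y_i)-f_1(y_k)|\geq L>|x_i-x_k|$. The same construction, applied to the points $(x_i',y_i')$ with the two blocks exchanged and the sign reversed, gives $f_4$ such that the points
\begin{equation*}
v_i=y_i'-f_4(x_i')
\end{equation*}
are pairwise distinct. We may therefore define
\begin{equation*}
f_2(u_i)=v_i-y_i,\qquad f_3(v_i)=x_i'-u_i.
\end{equation*}

Each of $f_1,\dots,f_4$ is now given at finitely many lattice points and has lattice values. Extend it to an $h$-step function that is constant on the cells with these corners and zero elsewhere. Then
\begin{equation*}
(x_i,y_i)\xrightarrow{A_{f_1}}(u_i,y_i)\xrightarrow{B_{f_2}}(u_i,v_i)\xrightarrow{A_{f_3}}(x_i',v_i)\xrightarrow{B_{f_4}}(x_i',y_i').
\end{equation*}
On each cell of $Q$, both $\pi$ and $B_{f_4}\circ A_{f_3}\circ B_{f_2}\circ A_{f_1}$ are translations. They agree at the corner, so they agree on the cell.
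\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $\psi:U\to\R^D$ be bounded and measure-preserving. Fix a positive integer $R$ such that $Q=[-R,R)^D$ contains $U\cup\psi(U)$.

\begin{lemma}\label{lem:perm}
Let $\eta=1/n$ with $n$ a positive integer. For some $h>0$ there is an $h$-permutation $\pi$ of $Q$ such that $|\pi-\psi|\leq\eta$ on $U$, except on a set of measure less than $\eta$.
\end{lemma}
\begin{proof}
Let $C_1,\dots,C_J$ be the $\eta$-cells of $Q$. The Borel sets $\psi^{-1}(C_j)$ partition $U$, and each has measure at most $\eta^D$ by (\ref{eq:sub}). By inner regularity there are compact, possibly empty, sets $K_j\subset\psi^{-1}(C_j)$ with
\begin{equation*}
\Leb\big[U\setminus(K_1\cup\dots\cup K_J)\big]<\eta.
\end{equation*}
After deleting a suitable small open ball from each $K_j$ of positive measure, we may also assume that $\Leb[K_j]<\eta^D$.

The $K_j$ are disjoint and compact, and the closed $h$-neighborhood of $K_j$ decreases to $K_j$ as $h\downarrow0$. So for $h=\eta/r$ with a large integer $r$, these neighborhoods are pairwise disjoint and have measure less than $\eta^D=r^Dh^D$. An $h$-cell that meets $K_j$ lies in its neighborhood, and also in $Q$. Thus no $h$-cell meets two of the $K_j$, and fewer than $r^D$ of the $h$-cells meet any one $K_j$.

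Since $C_j$ consists of $r^D$ cells of side $h$, we can send the $h$-cells that meet $K_j$ to distinct $h$-cells of $C_j$, for every $j$. This assignment is injective, so it extends to a permutation of the finitely many $h$-cells of $Q$. Let $\pi$ be the corresponding $h$-permutation. For $z\in K_j$, both $\pi(z)$ and $\psi(z)$ lie in $C_j$, and hence $|\pi(z)-\psi(z)|\leq\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\pi$ from Lemma \ref{lem:perm}. Both $\pi$ and $\psi$ have values in $Q$, so
\begin{equation*}
\norm{\pi-\psi}_{L^p(U)}^p\leq\eta^p\,\Leb[U]+(2R)^p\,\eta,
\end{equation*}
which tends to zero with $\eta$. By Lemmas \ref{lem:four} and \ref{lem:step}, each such $\pi$ belongs to the closed set $\overline{(\Psi_4)}_{L^p(U)}$. Therefore so does $\psi$.
\end{proof}

\subsection{Proof of Proposition \ref{pro:three}}
We find an identity satisfied by all networks with three modules, and a permutation of cells that violates it.

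\begin{proof}[Proof of Proposition \ref{pro:three}]
Let $e_1,\dots,e_D$ be the standard basis, and let $\tau_w$ be the translation by $w$. For a bijection $T$ of $\R^D$ put
\begin{equation*}
[T,w]=\tau_{-w}\circ T^{-1}\circ\tau_w\circ T.
\end{equation*}
Let $T\in\Psi_3$. Merging adjacent modules of the same type and allowing zero functions, we can write $T$ as $A_{f'}\circ B_g\circ A_f$ or as $B_{g'}\circ A_f\circ B_g$. In the first case take $w=(t,0)$ with $t\in\R^{s-1}$. Then $\tau_w$ commutes with $A_f$ and $A_{f'}$, so
\begin{equation*}
[T,w]=A_f^{-1}\circ B_{g-g(\cdot+t)}\circ A_f.
\end{equation*}
Any two maps of type $B$ commute, so these maps commute for different $t$. The second case is symmetric. Hence, for $e=e_1$ or for $e=e_D$,
\begin{equation}\label{eq:law}
[T,-e]\circ[T,e]=[T,e]\circ[T,-e].
\end{equation}

Let $C=[0,1)^D$. Let $\sigma$ exchange $C+e_1$ with $C+2e_1$ and $C+e_D$ with $C+2e_D$ by translations, and fix all other points. It restricts to a measure-preserving bijection of $U=[0,5]^D$. Suppose that $T_n\in\Psi_3$ and $T_n\to\sigma$ in $L^p(U)$. Passing to a subsequence, we may assume that $T_n\to\sigma$ almost everywhere on $U$ and that all $T_n$ satisfy (\ref{eq:law}) with the same $e$. Put $C_j=C+je\subset U$ for $0\leq j\leq4$. Then $\sigma$ exchanges $C_1$ and $C_2$ and fixes $C_0$, $C_3$ and $C_4$.

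For Borel sets, write $E_n\to E$ if $\Leb[E_n\mathbin{\triangle}E]\to0$. For almost every $z\in C_j$, the point $\sigma(z)$ is interior to $\sigma(C_j)$, so $T_n(z)\in\sigma(C_j)$ for large $n$. Each $T_n$ is a homeomorphism that preserves measure, by Fubini's theorem. It follows that $\Leb[T_n(C_j)\setminus\sigma(C_j)]\to0$. Both sets have measure one, so $T_n(C_j)\to\sigma(C_j)$. Since $T_n$ and $T_n^{-1}$ preserve the measure of symmetric differences, and $\sigma=\sigma^{-1}$ permutes the five cells,
\begin{equation*}
E_n\to C_j\quad\text{implies}\quad T_n^{\pm1}(E_n)\to\sigma(C_j).
\end{equation*}

Now take $T=T_n$ in (\ref{eq:law}) and apply the eight factors of each side, one at a time, to $C_1$. The indices of the limiting cells are
\begin{equation*}
\begin{aligned}
\text{left:}\quad&1\to2\to3\to3\to2\to1\to0\to0\to1,\\
\text{right:}\quad&1\to2\to1\to2\to3\to3\to4\to4\to3.
\end{aligned}
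\end{equation*}
Thus one sequence of sets converges to both $C_1$ and $C_3$, which is impossible.
\end{proof}

\section{Summary}\label{sec:summary}
The approximation theorem of \cite{zhu2021} follows from three elementary facts. A bounded measure-preserving map is close to a permutation of cells, such a permutation is a product of four step modules, and products of step modules are limits of networks. The argument removes the injectivity and Lipschitz hypotheses and uses the smallest possible number of modules.

We have not estimated the size of the control networks. It would be interesting to know how this size depends on the accuracy for smooth targets, and how much of it can be saved by using more than four modules.

\end{document}
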